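\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{array}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ot}{\otimes}
\newcommand{\mm}[1]{\langle #1\rangle}

\begin{document}
\title{Strassen's Direct Sum Conjecture Holds for Three Slices over Infinite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Direct Sum Conjecture for Three Slices}
\institute{}
\maketitle

\begin{abstract}
Strassen conjectured that two unrelated bilinear problems need as many multiplications together as they do apart.
Ja'Ja' and Takche proved this in 1986 when one of the two tensors has at most two slices, and Shitov later disproved it in general.
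For three slices, only small or special cases were known.

We prove the conjecture over every infinite field when one tensor has at most three slices, with no limit on its other dimensions or on the second tensor.
Over $\mathbb{C}$, every optimal algorithm then solves the two problems separately.
The proof rests on a short inequality that holds for all tensors over all fields.
Over infinite fields, it also gives the conjecture up to an error $o(n)$ when one problem is $\ell\times m$ by $m\times n$ matrix multiplication with $\ell$ and $m$ fixed.
Over algebraically closed fields, every tensor has a partner for which the inequality is tight to within the tensor's number of slices, and the conjecture fails for five slices.
Four slices remain open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A bilinear problem, such as matrix multiplication, is described by a three-dimensional array of coefficients called a tensor.
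Its \emph{rank} $R(T)$ counts the multiplications in the best bilinear algorithm for it.
Exact ranks are hard to find.
For $3\times3$ matrix multiplication with integer constants, Rudich and Rousseau proved a lower bound of 22~\cite{rr}, and the rank was then shown to be 23~\cite{trr}.
Both proofs work through Wang's table of 496 restricted problems~\cite{wang}.

Rudich and Rousseau obtained 145 of their upper bounds by \emph{gluing}: they split a problem into two easier ones and ran an algorithm for each.
This raises the question of when gluing is optimal.
The most basic case is that of two problems $T$ and $S$ with no input or output in common, which together form the \emph{direct sum} $T\oplus S$.
In 1973, Strassen conjectured that over an infinite field~\cite{strassen73}
\begin{equation}\label{eq:conj}
R(T\oplus S)=R(T)+R(S).
\end{equation}
Feig and Winograd asked whether, in addition, every optimal algorithm keeps the two problems apart~\cite{fw}.
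Shitov showed that~\eqref{eq:conj} can fail~\cite{shitov}, so the question is now which tensors satisfy it.

An $a\times b\times c$ tensor is a list of $a$ matrices, its \emph{slices}.
In 1986, Ja'Ja' and Takche proved~\eqref{eq:conj} for every $S$ when $T$ has at most two slices~\cite{jt}.
In 2020, Buczy\'nski, Postinghel and Rupniewski proved it over $\mathbb{R}$ and $\mathbb{C}$ when $T$ is $3\times3\times c$~\cite{bpr}, and Rupniewski later treated further pairs of small tensors~\cite{rup}.
In 2026, Li proved it for complex Hankel tensors $T$~\cite{lihankel} and gave bounds on how badly it can fail~\cite{ligap}.
Solomonik and Bl\"aser list it as open for pairs of matrix products~\cite{sb}.
We know of no published proof that covers all tensors with three slices.

We approach the problem by looking only at the products whose first factor involves $S$.
The part of $T$ that they compute has some format $a\times\beta\times\gamma$, and we show that $\beta+\gamma$ of them are unnecessary for $S$.
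So mixing the problems can only pay off if that part has rank greater than $\beta+\gamma$.
With three slices and a large enough field, it never does.

This paper has four contributions:
(1)~a lower bound on $R(T\oplus S)-R(S)$ that depends only on $T$ and holds over every field;
(2)~a proof of~\eqref{eq:conj} for three slices over infinite and sufficiently large finite fields, together with Feig and Winograd's stronger form over $\mathbb{C}$;
(3)~a proof of~\eqref{eq:conj} up to $o(n)$, over infinite fields, when $T$ multiplies a matrix of fixed size by a matrix with $n$ columns;
and (4)~a converse over algebraically closed fields, which shows that the bound in~(1) is within $a$ of the best possible and that~(2) does not extend to five slices.

\section{Background}
\label{sec:background}

\subsection{Decompositions}

Let $\cA$, $\cB$ and $\cC$ be vector spaces of dimensions $a$, $b$ and $c$ over a field $\F$.
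A tensor $T\in\cA\ot\cB\ot\cC$ has \emph{format} $a\times b\times c$.
Given a basis $e_1,\dots,e_a$ of $\cA$, we write $T=\sum_i e_i\ot M_i$, and the $b\times c$ matrices $M_i$ are the slices.
A \emph{decomposition} with $r$ terms is an identity
\[ T=\sum_{s=1}^r u_s\ot v_s\ot w_s . \]
Each term is one multiplication of a bilinear algorithm, and $R(T)$ is the least possible $r$.
Applying linear maps to the three factors cannot raise the rank.
Permuting the factors does not change it, so slices may be counted in whichever direction gives the fewest.

In an optimal decomposition, the matrices $u_s\ot v_s$ are linearly independent.
Otherwise we could write one in terms of the others and absorb its term into theirs.
The same holds for the other two pairs of factors.

We write $\mm{\ell,m,n}$ for the tensor that multiplies an $\ell\times m$ matrix by an $m\times n$ matrix, with $\cA$ corresponding to the first matrix.

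\subsection{Direct Sums}

Let $S\in\cA'\ot\cB'\ot\cC'$ be a second tensor.
Then $T\oplus S$ is the tensor $T+S$ in $(\cA\oplus\cA')\ot(\cB\oplus\cB')\ot(\cC\oplus\cC')$.
For example, a problem in Wang's table is a direct sum when its conditions say exactly that the first matrix is block diagonal.

A decomposition of $T\oplus S$ has the form
\begin{equation}\label{eq:dec}
T\oplus S=\sum_{s=1}^r (u_s+u'_s)\ot(v_s+v'_s)\ot(w_s+w'_s),
\end{equation}
where primed vectors lie in primed spaces.
Choosing the primed or unprimed part of each factor splits~\eqref{eq:dec} into eight \emph{blocks}.
The unprimed block sums to $T$, the primed block sums to $S$, and each of the six \emph{mixed} blocks sums to 0.
The decomposition is \emph{separated} if every term lies in $\cA\ot\cB\ot\cC$ or in $\cA'\ot\cB'\ot\cC'$.
Gluing optimal decompositions of $T$ and $S$ gives a separated one, so $R(T\oplus S)\le R(T)+R(S)$.

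\section{What Is Claimed and How to Check It}
\label{sec:claims}

Suppose we may set aside any part $T_0$ of $T$, and pay only the sum of its second and third dimensions in place of its rank.
We call the lowest total price the \emph{discounted rank}:
\[ D(T)=\min\bigl\{R(T-T_0)+\dim V+\dim W\bigr\}, \]
where the minimum is over subspaces $V\subseteq\cB$ and $W\subseteq\cC$ and tensors $T_0\in\cA\ot V\ot W$.
Setting aside nothing or everything shows that $D(T)\le\min\{R(T),b+c\}$.

\begin{theorem}\label{thm:main}
Over every field, and for all tensors $T$ and $S$,
\[ R(T\oplus S)\ge D(T)+R(S). \]
\end{theorem}

So Strassen's conjecture holds for $T$ and every $S$ whenever the discount is worth nothing.

\begin{theorem}\label{thm:three}
Let $T$ have format $a\times b\times c$ with $a\le3$, and let $\F$ be infinite or have more than $\min(b,c)^2$ elements.
Then $R(T\oplus S)=R(T)+R(S)$ for every tensor $S$.
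If $\F=\mathbb{C}$, then every optimal decomposition of $T\oplus S$ is separated.
\end{theorem}

This covers any bilinear problem with at most three outputs, or with at most three variables in one of its two inputs.

For more slices, we compare with the cost of reusing the first input.
Let $T^{(k)}$ be the tensor whose $i$th slice is block diagonal with $k$ copies of $M_i$.
It applies one first input to $k$ independent second inputs.
The rank of $T^{(k)}$ is subadditive in $k$, so by Fekete's lemma the limit
\[ R_\infty(T)=\lim_{k\to\infty}R(T^{(k)})/k \]
exists and is at most $R(T)$.

\begin{theorem}\label{thm:long}
Over an infinite field, $R(T\oplus S)\ge R_\infty(T)+R(S)$ for all $T$ and $S$.
In particular, for fixed $\ell$ and $m$,
\[ R(\mm{\ell,m,n}\oplus S)\ge R(\mm{\ell,m,n})+R(S)-o(n), \]
where the error term does not depend on $S$.
\end{theorem}

In other words, an unrelated computation can never save more than reusing the first input saves per use.

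\begin{theorem}\label{thm:converse}
Let $\F$ be algebraically closed.
For every tensor $T$ with $a$ slices, there is a tensor $S$ with
\[ R(T\oplus S)\le D(T)+a+R(S). \]
In particular, \eqref{eq:conj} fails for some $T$ of format $5\times17\times17$ and some $S$.
\end{theorem}

The next four sections prove the theorems in order.
The proofs are by hand and have not been formalized.
They quote two published results: a rank bound of Sumi, Miyazaki and Sakata for the last sentence of Theorem~\ref{thm:three}, and a lemma of Shitov for Theorem~\ref{thm:converse}.
Each is stated where it is used.

\section{The General Lower Bound}
\label{sec:lower}

\begin{lemma}\label{lem:bases}
Let $Q$ be a finite set, and suppose that $\sum_{s\in Q}z_s\ot v_s\ot w_s=0$ with every $z_s\ne0$.
Then there are disjoint sets $I,J\subseteq Q$ such that $(v_s)_{s\in I}$ is a basis of the span of all the $v_s$, and $(w_s)_{s\in J}$ is a basis of the span of all the $w_s$.
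\end{lemma}

\begin{proof}
Choose any $I$ that indexes a basis of the span of the $v_s$, and fix $i\in I$.
Take a linear form $\varphi$ with $\varphi(z_i)=1$, and a linear form $\psi$ with $\psi(v_i)=1$ and $\psi(v_j)=0$ for the other $j\in I$.
Applying them to the first two factors gives
\[ w_i=-\sum_{s\in Q\setminus I}\varphi(z_s)\psi(v_s)\,w_s . \]
So the $w_s$ with $s\notin I$ already span all the $w_s$, and we can choose $J\subseteq Q\setminus I$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take any decomposition~\eqref{eq:dec}.
Let $Q$ be the set of $s$ with $u'_s\ne0$, and let $P$ be the set of the remaining indices.
Define
\[ V=\operatorname{span}\{v_s:s\in Q\},\quad W=\operatorname{span}\{w_s:s\in Q\},\quad T_0=\sum_{s\in Q}u_s\ot v_s\ot w_s . \]
Then $T_0\in\cA\ot V\ot W$, and the unprimed block gives
\begin{equation}\label{eq:P}
|P|\ge R(T-T_0).
\end{equation}

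Only terms in $Q$ contribute to the four blocks whose first factor is primed.
With all sums taken over $Q$, these blocks say
\begin{align*}
\textstyle\sum u'_s\ot v_s\ot w_s&=0, & \textstyle\sum u'_s\ot v_s\ot w'_s&=0,\\
\textstyle\sum u'_s\ot v'_s\ot w_s&=0, & \textstyle\sum u'_s\ot v'_s\ot w'_s&=S.
\end{align*}
Lemma~\ref{lem:bases} applies to the first equation.
It gives disjoint sets $I,J\subseteq Q$ that index bases of $V$ and $W$.
Choose linear maps $g\colon\cB\to\cB'$ and $h\colon\cC\to\cC'$ with $g(v_i)=-v'_i$ for $i\in I$ and $h(w_j)=-w'_j$ for $j\in J$.
The four equations give
\[ S=\sum_{s\in Q}u'_s\ot\bigl(v'_s+g(v_s)\bigr)\ot\bigl(w'_s+h(w_s)\bigr). \]
Every term indexed by $I$ or $J$ is zero, so
\begin{equation}\label{eq:Q}
|Q|\ge R(S)+\dim V+\dim W .
\end{equation}
Adding~\eqref{eq:P} and~\eqref{eq:Q} gives $r\ge D(T)+R(S)$.
\qed
\end{proof}

\section{Three Slices}
\label{sec:three}

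\subsection{The Discount Is Worth Nothing}

The next bound is known over $\mathbb{R}$ and $\mathbb{C}$~\cite{as,sms}.
We give a proof that needs only a large enough field.

\begin{lemma}\label{lem:three}
If $\F$ has more than $\min(\beta,\gamma)^2$ elements, then every $3\times\beta\times\gamma$ tensor has rank at most $\beta+\gamma$.
\end{lemma}

\begin{proof}
Let the slices be $M_1,M_2,M_3$, and let $k$ be the largest rank of a matrix in their span.
We may assume $k\ge1$.
After changing bases in all three factors, $M_1$ has the $k\times k$ identity matrix in its top left corner and zeros elsewhere.

For $1\le j\le k$, the leading $j\times j$ minor of $M_2+tM_1$ is a monic polynomial in $t$ of degree $j$.
These polynomials have at most $k(k+1)/2\le k^2$ roots in total, so some $t\in\F$ avoids them all.
Replace $M_2$ by $M_2+tM_1$.
Now $M_2$ has rank exactly $k$, and its top left $k\times k$ corner factors as $LU$, with $L$ lower triangular, $U$ upper triangular, and both invertible.

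We can therefore write
\[ M_1=G_1H_1,\qquad M_2=G_2H_2, \]
where $G_1$ and $G_2$ are $\beta\times k$ matrices with top block $L$, and $H_1$ and $H_2$ are $k\times\gamma$ matrices with left blocks $L^{-1}$ and $U$.

Let $K$ be the top left $k\times k$ corner of $M_3$.
Write $L^{-1}K=X+Y$, with $X$ lower triangular and $Y$ upper triangular, and set
\[ E_1=XL,\qquad E_2=YU^{-1}. \]
Both are triangular, with diagonal entries $X_{ii}L_{ii}$ and $Y_{ii}/U_{ii}$.
We are free to choose each $X_{ii}$, and that choice determines $Y_{ii}$.
Choose them in turn so that neither $E_1$ nor $E_2$ repeats a diagonal entry.
Each choice must avoid at most $2(k-1)\le k^2$ values, so this is possible.
Then $E_1$ and $E_2$ are diagonalizable over $\F$.

Put $N=M_3-G_1E_1H_1-G_2E_2H_2$.
The tensor equals
\[ \sum_{i=1}^2\bigl(e_i\ot G_iH_i+e_3\ot G_iE_iH_i\bigr)+e_3\ot N . \]
Write $E_i=\sum_{j=1}^k d_j\Pi_j$, where the $\Pi_j$ have rank one and sum to the identity.
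Then the $i$th bracket is $\sum_j(e_i+d_je_3)\ot G_i\Pi_jH_i$, so it has rank at most $k$.
The top left corner of $N$ is $K-LX-LY=0$, so $N$ has rank at most $(\beta-k)+(\gamma-k)$.
The total is at most $\beta+\gamma$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}, first claim]
Let $T_0\in\cA\ot V\ot W$.
By Lemma~\ref{lem:three}, with zero slices added if $a<3$,
\[ R(T)\le R(T-T_0)+R(T_0)\le R(T-T_0)+\dim V+\dim W . \]
So $D(T)=R(T)$, and Theorem~\ref{thm:main} gives the claim.
\qed
\end{proof}

\subsection{Optimal Decompositions Are Separated}

Over $\mathbb{C}$, Lemma~\ref{lem:three} can be improved by one.
Sumi, Miyazaki and Sakata proved that every complex $3\times\beta\times\gamma$ tensor with $\beta,\gamma\ge1$ has rank at most $\beta+\gamma-1$~\cite{sms}, confirming an assertion of Atkinson and Stephens~\cite{as}.

\begin{proof}[of Theorem~\ref{thm:three}, second claim]
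Take an optimal decomposition~\eqref{eq:dec}, so $r=R(T)+R(S)$, and define $P$, $Q$, $V$, $W$ and $T_0$ as in Section~\ref{sec:lower}.
By~\eqref{eq:P} and~\eqref{eq:Q},
\[ R(T-T_0)+\dim V+\dim W\le R(T)\le R(T-T_0)+R(T_0). \]
So $R(T_0)\ge\dim V+\dim W$.
The quoted bound forces $V=0$ or $W=0$.
Then $T_0=0$, and the same inequality gives $V=W=0$.

Hence $v_s=w_s=0$ for $s\in Q$.
The unprimed parts of the terms in $P$ sum to $T$, and the primed parts of the terms in $Q$ sum to $S$.
Both decompositions are optimal, because $|P|+|Q|=R(T)+R(S)$.

Two of the mixed blocks now read
\[ \sum_{s\in P}u_s\ot v_s\ot w'_s=0,\qquad \sum_{s\in P}u_s\ot v'_s\ot w_s=0. \]
For $s\in P$, the $u_s\ot v_s$ are independent, and so are the $u_s\ot w_s$.
Thus $v'_s=w'_s=0$ on $P$.
A third mixed block then reads $\sum_{s\in Q}u_s\ot v'_s\ot w'_s=0$.
The $v'_s\ot w'_s$ with $s\in Q$ are independent, so $u_s=0$ on $Q$.
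The decomposition is separated.
\qed
\end{proof}

\noindent\textbf{Small fields.}
Lemma~\ref{lem:three} uses the size of the field, so Theorem~\ref{thm:three} does not cover $\F_2$ or $\mathbb{Z}$.
A weaker statement survives.
Passing to the algebraic closure $\overline{\F}$ cannot raise $D(T)$, and over $\overline{\F}$ we have $D(T)=R(T)$ for three slices.
So over every field, Theorem~\ref{thm:main} gives
\[ R_{\F}(T\oplus S)\ge R_{\overline{\F}}(T)+R_{\F}(S) \]
when $T$ has at most three slices.
The rank of $S$ is still measured over the small field.

\section{Long Matrix Products}
\label{sec:long}

With more slices, a tensor can have rank far above $\beta+\gamma$.
That price is still achieved on average when the first input is reused many times.

\begin{lemma}\label{lem:leibniz}
Over an infinite field, every $a\times\beta\times\gamma$ tensor $T_0$ has $R_\infty(T_0)\le\beta+\gamma$.
\end{lemma}

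\begin{proof}
View the slices as linear maps $M_i\colon\F^\beta\to\F^\gamma$.
Then $T_0$ is the problem of computing $M(x)y$ from $x\in\F^a$ and $y\in\F^\beta$, where $M(x)=\sum_i x_iM_i$.

Let $k=d^a$.
Store $k$ vectors $y$ as the coefficients of an $\F^\beta$-valued polynomial $f(z_1,\dots,z_a)$ of degree less than $d$ in each variable.
The $k$ outputs we want are the coefficients of $M(x)f$.
Define
\[ p_x=\sum_{i=1}^a x_iz_i,\qquad \Delta f=\sum_{i=1}^a M_i\,\frac{\partial f}{\partial z_i}. \]
The product rule, which holds in every characteristic, gives
\[ M(x)f=\Delta(p_xf)-p_x\,\Delta f . \]

The map $\Delta$ is linear and does not depend on $x$, so applying it uses no products.
The polynomials $p_xf$ and $p_x\Delta f$ have degree at most $d$ in each variable.
Each is recovered by interpolation from its values on a grid of $(d+1)^a$ points, which exists because $\F$ is infinite.
At each point, the first takes $\beta$ products and the second takes $\gamma$.
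Every product multiplies a linear form in $x$ by a linear form in the coefficients of $f$.
So
\[ R\bigl(T_0^{(k)}\bigr)/k\le(\beta+\gamma)(1+1/d)^a, \]
and we let $d$ grow.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:long}]
For $T_0\in\cA\ot V\ot W$ we have $T^{(k)}=(T-T_0)^{(k)}+T_0^{(k)}$.
By Lemma~\ref{lem:leibniz},
\[ R_\infty(T)\le R(T-T_0)+\dim V+\dim W . \]
So $R_\infty(T)\le D(T)$, and the first claim follows from Theorem~\ref{thm:main}.

For the second, note that $\mm{\ell,m,n}^{(k)}=\mm{\ell,m,nk}$.
With $\rho=R_\infty(\mm{\ell,m,1})$, this gives $R_\infty(\mm{\ell,m,n})=\rho n$ and $R(\mm{\ell,m,n})=\rho n+o(n)$.
\qed
\end{proof}

The theorem can be applied to one summand after another.
Fix an infinite field, a size bound $M$ and $\varepsilon>0$.
Then there is an $n_0$ such that
\[ R\Bigl(\bigoplus_i\mm{\ell_i,m_i,n_i}\Bigr)\ge(1-\varepsilon)\sum_iR(\mm{\ell_i,m_i,n_i}) \]
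for any number of summands with $\ell_i,m_i\le M$ and $n_i\ge n_0$.

\section{The Converse}
\label{sec:converse}

Throughout this section $\F$ is algebraically closed.

\subsection{Completions}

Let $\Theta\in\cA'\ot\cB'\ot\cC'$, and let $\cX\subseteq\cB'\ot\cC'$, $\cY\subseteq\cA'\ot\cC'$ and $\cZ\subseteq\cA'\ot\cB'$ be subspaces.
A \emph{completion} of $\Theta$ is a tensor in
\[ \Theta+\cA'\ot\cX+\cB'\ot\cY+\cC'\ot\cZ, \]
with the factors of each summand put in their natural order.
To \emph{adjoin} a matrix $X\in\cB'\ot\cC'$ is to enlarge the first space by a new basis vector $e$ and add $e\ot X$ to the tensor.
Adjoining works in the same way in the other two directions.

\begin{lemma}[Shitov {\cite[Claim~5 of the arXiv version]{shitov}}]\label{lem:shitov}
Let $\mu$ be the least rank of a completion of $\Theta$.
One can embed $\cA'$, $\cB'$ and $\cC'$ in larger spaces, and find there spaces of matrices $\cX^+\supseteq\cX$, $\cY^+\supseteq\cY$ and $\cZ^+\supseteq\cZ$ with the following properties.
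Each has a basis of rank-one matrices, and adjoining these three bases to $\Theta$ gives a tensor of rank
\[ \mu+\dim\cX^++\dim\cY^++\dim\cZ^+ . \]
\end{lemma}

We also need a way to bound $\mu$.
For a tensor $\Xi$ and linear maps $f,g,h$ defined on its three factor spaces, define the \emph{score}
\[ R\bigl((f\ot g\ot h)\Xi\bigr)+\dim\ker f+\dim\ker g+\dim\ker h . \]

\begin{lemma}\label{lem:peel}
Let $\Xi=\Xi_0+p\ot q\ot z$, where $\Xi_0\in\mathcal{P}\ot\mathcal{Q}\ot\mathcal{R}$ and the factor spaces of $\Xi$ are $\mathcal{P}\oplus\F p$, $\mathcal{Q}\oplus\F q$ and $\mathcal{R}$.
Suppose that $h(z)\ne0$.
Then passing to $\Xi_0$, with $f$ and $g$ restricted to $\mathcal{P}$ and $\mathcal{Q}$, lowers the score by at least 1.
\end{lemma}

\begin{proof}
Let $r$ and $r_0$ be the ranks of the images of $\Xi$ and $\Xi_0$.
Call $p$ \emph{free} if $f(p)\notin f(\mathcal{P})$, and likewise for $q$.
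If $p$ is not free, restricting $f$ lowers the dimension of its kernel by 1.

If neither vector is free, the kernels lose 2 and $r_0\le r+1$.
If exactly one is free, the kernels lose 1, and projecting away the image of the free vector shows that $r_0\le r$.

Suppose both are free.
Take a linear form $\varphi$ that vanishes on $f(\mathcal{P})$ but not on $f(p)$.
Applying $\varphi$ to the first factor of the image of $\Xi$ gives a nonzero multiple of $g(q)\ot h(z)\ne0$.
So an optimal decomposition of that image has a term whose first factor $u$ satisfies $\varphi(u)\ne0$.
In the first factor, apply a projection that kills $u$ and fixes $f(\mathcal{P})$.
In the second, apply one that kills $g(q)$ and fixes $g(\mathcal{Q})$.
This yields the image of $\Xi_0$ and removes a term, so $r_0\le r-1$.
\qed
\end{proof}

\subsection{Building the Partner}

\begin{lemma}\label{lem:partner}
For every $a\times\beta\times\gamma$ tensor $T_0$, there is a tensor $S$ with $R(T_0\oplus S)\le a+\beta+\gamma+R(S)$.
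\end{lemma}

\begin{proof}
Write $T_0=\sum_{j=1}^t u_j\ot v_j\ot w_j\in\cA\ot V\ot W$.
Let $\cA'$ have a basis of $3t$ new vectors $x_j,x'_j,x''_j$.
Define $\cB'$ with basis $y_j,y'_j,y''_j$ and $\cC'$ with basis $z_j,z'_j,z''_j$ in the same way.
Consider the following sum of $4t$ terms:
\begin{align*}
\Gamma=\sum_{j=1}^t\Bigl[\,&(u_j+x_j)\ot(v_j+y_j)\ot(w_j+z_j)-x_j\ot(v_j+y'_j)\ot(w_j+z''_j)\\
&-(u_j+x''_j)\ot y_j\ot(w_j+z'_j)-(u_j+x'_j)\ot(v_j+y''_j)\ot z_j\Bigr].
\end{align*}
We call the first term in each bracket a \emph{main term} and the other three \emph{corrections}.
The unprimed block of $\Gamma$ is $T_0$.
The corrections cancel the three blocks with exactly one factor in a primed space.
So
\[ \Gamma=T_0+\Theta+\Gamma_1+\Gamma_2+\Gamma_3, \]
where $\Theta$ is the primed block and $\Gamma_i$ is the block whose only unprimed factor is the $i$th.
Let $\cX$, $\cY$ and $\cZ$ be the spans of the slices of $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$ along their unprimed factors.
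We prove two facts.

\medskip\noindent\textbf{(1)} \emph{Every completion of $\Theta$ has rank at least $4t-(a+\beta+\gamma)$.}

Every element of $\cA'\ot\cX$ is the image of $\Gamma_1$ under a linear map $\cA\to\cA'$, and likewise in the other directions.
So each completion has the form $(f\ot g\ot h)(\Gamma-T_0)$, where
\[ f\colon\cA\oplus\cA'\to\cA',\qquad g\colon V\oplus\cB'\to\cB',\qquad h\colon W\oplus\cC'\to\cC' \]
are the identity on the primed spaces.
The score of $\Gamma-T_0$ is then the rank of the completion plus $a+\beta+\gamma$.
We remove the $4t$ terms of $\Gamma$ one at a time, lowering the score by at least 1 each time.
Scores are nonnegative, so this proves~(1).

As a basis of $\cA\oplus\cA'$, use a basis of $\cA$ together with the vectors $u_j+x_j$, $u_j+x'_j$ and $u_j+x''_j$.
Do the same in the other two spaces.
Two factors of each correction are basis vectors that occur nowhere else in $\Gamma-T_0$.
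Its remaining factor is $x_j$, $y_j$ or $z_j$, up to sign, and has a nonzero image.
So Lemma~\ref{lem:peel}, with the factors permuted as needed, removes all $3t$ corrections.

After that, all three factors of each main term are basis vectors that occur nowhere else.
If $h(w_j+z_j)\ne0$, Lemma~\ref{lem:peel} removes the $j$th main term.
Otherwise the term has image 0.
Deleting it along with its three basis vectors then leaves the rank unchanged, lowers $\dim\ker h$ by 1, and enlarges no kernel.

\medskip\noindent\textbf{(2)} \emph{Let $S$ be the tensor given by Lemma~\ref{lem:shitov}, and let $N$ be the number of matrices adjoined. Then $R(T_0\oplus S)\le4t+N$.}

Let $X_1,X_2,\dots$ be the rank-one basis of $\cX^+$, and let $e_k\ot X_k$ be the terms adjoined for it.
Since $\Gamma_1\in\cA\ot\cX^+$, we can write $\Gamma_1=\sum_k p_k\ot X_k$ with $p_k\in\cA$.
Adding the terms $(e_k-p_k)\ot X_k$ to $\Gamma$ supplies the adjoined slices and cancels $\Gamma_1$.
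Doing the same in the other two directions turns $\Gamma$ into $T_0\oplus S$, using $N$ more terms in all.

\medskip
By~(1) and Lemma~\ref{lem:shitov}, $R(S)\ge4t+N-(a+\beta+\gamma)$.
Together with~(2), this proves the lemma.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:converse}]
Choose $T_0$, $V$ and $W$ that attain $D(T)$, and take $S$ from Lemma~\ref{lem:partner}.
Then
\[ R(T\oplus S)\le R(T-T_0)+R(T_0\oplus S)\le D(T)+a+R(S). \]
In format $5\times17\times17$, the tensors of rank at most one form a variety of dimension 37.
Sums of 39 of them form a set of dimension at most 1443, in a space of dimension 1445.
So some $T$ has rank at least 40, while $D(T)+a\le17+17+5=39$.
\qed
\end{proof}

\section{Sources and Contributions}
\label{sec:sources}

\subsection{The Literature Used}

Removing products by a linear change of variables is the substitution method~\cite{pan66,hk}.
Substituting in two factors at once, along disjoint sets of products, is the idea behind Alder and Strassen's bound for algebras~\cite{alder}.
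The argument of Lemma~\ref{lem:bases} is elementary, and a version of it appears in the proof of Lovitz and Petrov's splitting theorem~\cite{lp}.
Sorting the terms of a direct sum by which parts vanish is central to~\cite{bpr,rup}.

Section~\ref{sec:converse} follows Shitov's plan of absorbing the mixed blocks into adjoined slices~\cite{shitov}; Borovik et al.\ give a detailed account of his construction~\cite{borovik}.
The main terms and corrections in $\Gamma$ are a form of Pan's trilinear aggregation~\cite{pan84}.
The question of when gluing is optimal was prompted by Rudich and Rousseau~\cite{rr}.

\subsection{What Is New}

The main new step is to apply the double substitution only to the products with $u'_s\ne0$.
On that set, a vanishing mixed block supplies the disjoint bases, so no assumption on $T$ is needed.
This gives Theorem~\ref{thm:main} and turns a question about direct sums into one about the ranks of single tensors.
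We also supply the field-independent proof of Lemma~\ref{lem:three}, the product-rule algorithm of Lemma~\ref{lem:leibniz}, and the construction in Lemma~\ref{lem:partner}.
The last of these differs from Shitov's in that one summand is prescribed in advance.

\section{Results}
\label{sec:results}

Table~\ref{tab:results} shows what is now known about~\eqref{eq:conj} by number of slices, and for long matrix products.
Over an algebraically closed field, Theorems~\ref{thm:main} and~\ref{thm:converse} also locate the least extra cost of solving $T$ alongside another problem:
\[ D(T)\;\le\;\min_S\bigl(R(T\oplus S)-R(S)\bigr)\;\le\;D(T)+a . \]
The gap does not grow with $b$ or $c$.

\begin{table}[!htb]
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l|l}
\hline
$T$ & field & equation~\eqref{eq:conj} & source \\
\hline
$2\times b\times c$ & infinite & holds & \cite{jt} \\
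$3\times3\times c$ & $\mathbb{R}$, $\mathbb{C}$ & holds & \cite{bpr} \\
\hline
$3\times b\times c$ & size $>\min(b,c)^2$ & holds & Theorem~\ref{thm:three} \\
$4\times b\times c$ & $\mathbb{C}$ & open & \\
$5\times17\times17$ & algebraically closed & can fail & Theorem~\ref{thm:converse} \\
$\mm{\ell,m,n}$, $\ell$ and $m$ fixed & infinite & holds up to $o(n)$ & Theorem~\ref{thm:long} \\
\hline
\end{tabular}
\caption{Strassen's conjecture for a tensor $T$ of the given kind.
\emph{Holds}: for every such $T$ and every $S$.
\emph{Can fail}: for some such $T$ and some $S$.}
\label{tab:results}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We proved that, over an infinite field, a bilinear problem with three slices gains nothing from being solved together with any unrelated problem.
Over the same fields, multiplying a matrix of fixed size by a long one can gain at most a vanishing fraction of its cost.
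Both results come from one inequality, which over algebraically closed fields is the best possible up to the number of slices.

We did not settle three questions.
The first is the case of four slices over $\mathbb{C}$; by Theorem~\ref{thm:main}, it would be enough to show that every $4\times b\times c$ tensor has rank at most $b+c$.
The second is the case of three slices over $\F_2$, where the same rank bound would suffice.
The third is whether $t$ independent $3\times3$ matrix products need $23t$ multiplications with integer constants.
The discounted rank of $\mm{3,3,3}$ is at most 18, so our inequality cannot decide that.

\end{document}
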